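# Recursive Kernels and Time Windows: What Infinite Echo State Networks Learn from Symbol Streams

Claude

*Autonomous unpublished manuscript*

**An echo state network with infinitely many neurons defines a recursive kernel on input histories. Hermans and Schrauwen, who introduced these kernels, asked why they can outperform kernels on a sliding time window. We give an answer for finite input alphabets and fixed, nondegenerate recursive kernels, a class that includes the recursive gaussian kernel and sigmoid networks with one-hot input. Up to polynomial changes in norm and accuracy, only two function spaces occur. Away from the edge of stability, the kernel is equivalent to lookup tables on a window of logarithmic length. At the edge, it is equivalent to context trees, whose depth varies with the input. This yields a necessary and sufficient condition for a polynomial learning curve. It also yields an exponential separation. On a two-state latch with a fixed bursty binary input, a kernel at the edge reaches error $O(n^{-1/4})$ from $n$ independent examples. Every machine with $n$ binary support vectors and a radial kernel on a window of any length, or a gaussian kernel with any fading profile, has error at least an inverse power of $\log n$.**

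## 1 Introduction

A kernel machine can be given access to the past in two ways. One can cut a window out of the input stream and apply an ordinary kernel to it. One can also drive a random recurrent network with the stream, as in echo state networks (ESNs; Jaeger, 2001), and let the number of neurons go to infinity. Hermans and Schrauwen (2012) showed that the second approach gives a kernel that is computed by a scalar recursion. These recursive kernels beat windowed gaussian kernels on two of their benchmarks, though not on synthetic time series prediction. They left the reason as an open question and suggested that a gradually fading dependence on the past may suit certain tasks better than an abrupt cutoff.

Later work established the convergence of finite networks to recursive kernels (Yang, 2019; Dong, Ohana, Rafayelyan, & Krzakala, 2020). The kernels have also been used to study stability (Dong, Börve, Rafayelyan, & Unser, 2022) and chaos (Bauer, Keup, Kadmon, & Helias, 2026). Less is known about which functions of the past they favor. For linear networks there is a precise bias toward short lags (Emami, Sahraee-Ardakan, Pandit, Rangan, & Fletcher, 2021). The closest nonlinear results concern the so-called Markovian bias. Networks with small weights can be simulated by machines of finite memory (Hammer & Tiňo, 2003), and untrained networks behave in experiments much like variable-length Markov models (Tiňo, Čerňanský, & Beňušková, 2004; Čerňanský & Tiňo, 2007). The contraction argument behind this theory does not reach the edge of stability, where reservoirs are often thought to compute best (Bertschinger & Natschläger, 2004).

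Windows have two known limitations. A window can be too short to contain the relevant input (see, e.g., Baumann, Stenzel, Stein, & Linnhoff-Popien, 2026). Rotation-invariant kernels also learn only polynomials of low degree from uniformly distributed data in high dimension (Ghorbani, Mei, Misiakiewicz, & Montanari, 2021). A fair comparison with recursion needs more: a single task on which windows fail even when their length, kernel, and support vectors are chosen optimally.

In this letter, we treat finite alphabets and fixed recursive kernels that are nondegenerate in the sense of section 2.1. We show that recursion at the edge of stability provides a memory whose *depth depends on the input*. Its functions of polynomial norm are, up to uniform approximation, exactly the context trees of polynomial size. On both sides of the edge, they are exactly the functions of a window of logarithmic length. Recursion can therefore turn a subpolynomial learning rate into a polynomial one, with readouts of polynomial norm, only at the edge. We prove that this happens, with an exponential gap, on a simple latch task. The gap persists against gaussian kernels with any fading profile, so fading alone does not explain it.

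Two earlier ideas are used throughout. Liang and Tran-Bach (2020) connected the kernels of deep feedforward networks with branching processes. Dekel, Shalev-Shwartz, and Singer (2005) embedded context trees (Rissanen, 1983) in a Hilbert space by design. Here such a space turns out to arise from an untrained network.

The letter is organized as follows. Section 2 defines the kernels, and section 3 represents them by marked branching processes. In section 4, we determine their function spaces. Section 5 proves the lower bound for windows. In section 6, we apply the results to learning curves and to finite ESNs, and section 7 concludes.

## 2 Recursive Kernels

**2.1 Definition.** Let $A$ be a finite alphabet with at least two symbols. A history is a sequence $x=(x_0,x_1,\ldots)$, where $x_j\in A$ is the symbol at lag $j$. When the current symbols of two histories are $u$ and $v$, their kernel value $s$ is updated to

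$$F_{uv}(s)=\sum_{r\ge0}M_r(u,v)\,s^r. \tag{2.1}$$

We call the recursion *nondegenerate* if each $M_r$ is a symmetric, strictly positive definite matrix with a constant diagonal $p_r$, where $\sum_r p_r=1$ and $\sum_r r^2p_r<\infty$. All recursive kernels below are assumed nondegenerate. The kernel is

$$\kappa(x,y)=\lim_{m\to\infty}F_{x_0y_0}\circ\cdots\circ F_{x_{m-1}y_{m-1}}(0). \tag{2.2}$$

Section 3.1 shows that the limit exists. For equal symbols, the update is $F(s)=\sum_rp_rs^r$. The stability of its fixed point $s=1$ is governed by the *gain*

$$\chi=F'(1), \tag{2.3}$$

and the *edge of stability* is $\chi=1$.

We write $\|f\|$ for the norm in the reproducing kernel Hilbert space of $\kappa$, which is the norm of the readout in feature space. We write $\kappa'\preceq\kappa$ if $\kappa-\kappa'$ is positive semidefinite. Two facts from Aronszajn (1950) will be needed. First, $\kappa'\preceq\kappa$ implies $\|f\|\le\|f\|_{\kappa'}$. Second, if $\kappa=\kappa'+\kappa''$, every $f$ of finite norm splits as $f'+f''$ with $\|f\|^2=\|f'\|_{\kappa'}^2+\|f''\|_{\kappa''}^2$. Positive constants $c,C$ may change from line to line and may depend on the kernel.

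**2.2 Examples.** We identify symbols with distinct input vectors. The two kernels tested by Hermans and Schrauwen (2012) then take the following form:

- **Gaussian kernel.** Here
$$F_{uv}(s)=\exp\left(-\frac{|u-v|^2}{2\sigma_i^2}\right)\exp\left(\frac{s-1}{\sigma^2}\right). \tag{2.4}$$
Each $M_r$ is a Poisson probability times a gaussian Gram matrix, so the recursion is nondegenerate for every finite set of input vectors. The gain is $\chi=\sigma^{-2}$.

- **Infinite ESNs.** Let the activation $\phi$ be bounded and nonconstant, with two bounded derivatives. Suppose that $\Gamma(u,v)=\sigma_i^2\,u\cdot v+\sigma_b^2$ is nonsingular with constant diagonal $\Gamma_0$. This holds for one-hot codes, and for inputs $\pm1$ with a nonzero bias. We take the variances at a stationary value,
$$Q=\Gamma_0+\sigma^2P,\qquad P=\mathbb E\,\phi(\sqrt Q\,\xi)^2, \tag{2.5}$$
with $\xi$ standard normal and $\sigma>0$. By Mehler's formula, the state kernel divided by $P$ has the update
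$$F_{uv}(s)=\sum_{l\ge0}\psi_l\left(\frac{\Gamma(u,v)+\sigma^2Ps}{Q}\right)^l, \tag{2.6}$$
where the $\psi_l$ are normalized squared Hermite coefficients. Infinitely many are positive, since $\phi$ is not a polynomial. Each $M_r$ is thus a nonnegative combination of entrywise powers of $\Gamma$ that includes a positive power, and it is strictly positive definite by Schur's product theorem. The bound on $\phi''$ gives the second moment. The gain is $\chi=\sigma^2\,\mathbb E\,\phi'(\sqrt Q\,\xi)^2$.

For $\phi=\operatorname{erf}$, which gives the arcsine kernel, we have $\chi=\rho^2/\sqrt{1+4Q}$, where $\rho=2\sigma/\sqrt\pi$ is the corresponding spectral radius. The gain runs from $0$ to $\infty$ with $\sigma$, so there is an edge for every input scaling, and it lies at a spectral radius greater than 1.

**2.3 Windows and Context Trees.** An *$m$-window function* depends only on $x_0,\ldots,x_{m-1}$. For a word $w$ of length $|w|$, let $1_w$ be the indicator that the history begins with $w$, most recent symbol first.

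A *context tree* is given by a finite, nonempty, prefix-closed set of words, called internal nodes. Its leaves are the one-symbol extensions of internal nodes that are not themselves internal. Each history begins with exactly one leaf, and a *tree function* assigns a value to each leaf. A tree with $\ell$ leaves has depth less than $\ell$. Its depth can be of order $\ell$, whereas a lookup table with $\ell$ entries covers a window of length only $O(\log\ell)$.

Finally, let $\Delta_m(x,y)$ be 1 if $x$ and $y$ agree at all lags below $m$, and 0 otherwise. The kernel $\sum_{m\ge1}m^{-2}\Delta_m$ has the norm

$$\|f\|_{\rm tree}^2=\inf\Big\{\sum_{|w|\ge1}|w|^2c_w^2\ :\ f=\sum_{|w|\ge1}c_w1_w\Big\}. \tag{2.7}$$

## 3 Recursive Kernels as Branching Processes

**3.1 Marked Trees.** Consider a Galton-Watson process with offspring law $(p_r)$, started from one individual in generation 0. Let $Z_m$ be the size of generation $m$, and let $\tau$ be the first $m$ with $Z_m=0$. We write $F^{[m]}$ for the $m$th iterate of $F$ and put $q_m=\mathbb P(\tau\le m)=F^{[m]}(0)$.

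Give an individual in generation $j$ with $r$ children the factor $M_r(x_j,y_j)/p_r$, which has absolute value at most 1. Conditioning on the first generation and using induction, we find

$$F_{x_0y_0}\circ\cdots\circ F_{x_{m-1}y_{m-1}}(s)=\mathbb E\Big[s^{Z_m}\prod(\text{factors in generations below }m)\Big]. \tag{3.1}$$

At $s=0$, only trees with $\tau\le m$ contribute, so the limit in equation 2.2 exists. Since $Z_m\to\infty$ almost surely on survival, every starting value $|s|<1$ gives the same limit.

Let $\eta_r>0$ be half the smallest eigenvalue of $M_r/p_r$. Then

$$M_r/p_r=\eta_rI+(1-\eta_r)M_r',$$

where $M_r'$ is positive semidefinite with unit diagonal. We *mark* each individual with $r$ children independently with probability $\eta_r$. Its factor becomes $I(x_j,y_j)$ if it is marked and $M'_r(x_j,y_j)$ otherwise. If $K(x,y)$ is the product of all factors, then

$$\kappa(x,y)=\mathbb E[K(x,y);\ \tau<\infty]. \tag{3.2}$$

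The random kernel $K$ is positive semidefinite, is bounded by 1 in absolute value, and involves only lags below $\tau$. Call a generation marked if it contains a marked individual. Then $K(x,y)=0$ whenever $x_j\ne y_j$ for a marked generation $j$. In particular, if $\tau=m$ and all $m$ generations are marked, then $K=\Delta_m$. Writing $\pi_m$ for the probability of this event, we obtain

$$\sum_{m\ge1}\pi_m\Delta_m\preceq\kappa,\qquad\text{and hence}\qquad\Big\|\sum_wc_w1_w\Big\|^2\le\sum_w\frac{c_w^2}{\pi_{|w|}}. \tag{3.3}$$

**3.2 Unmarked Generations.** Suppose that $\chi=1$. Kolmogorov's estimate, which needs only $0<F''(1)<\infty$ (Kesten, Ney, & Spitzer, 1966), states that $1-q_m\sim2/(F''(1)m)$. Since $F(s)-s\sim F''(1)(1-s)^2/2$ as $s\uparrow1$, we have, up to constant factors,

$$1-q_m\asymp(m+1)^{-1},\qquad q_{m+1}-q_m\asymp(m+1)^{-2}. \tag{3.4}$$

Given $\theta<1$, choose $l$ with $q_l\ge\theta$. Convexity gives

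$$(F^{[m]})'(\theta)\le\frac{q_{m+l+1}-q_{m+l}}{q_{l+1}-q_l}\le\frac{C}{(m+1)^2}. \tag{3.5}$$

This derivative is also at most $(F^{[m]})'(1)=1$.

We will use several marking rules, so the next lemma allows any marking probabilities $\eta_r\in[0,1]$, not all zero. Put

$$\tilde F(s)=\sum_rp_r(1-\eta_r)s^r,\qquad\theta=\tilde F(1)<1,\qquad\theta_1=\tilde F'(1)\le 1.$$

**Lemma 1.** *Let $\chi=1$. Let $J\subset\{0,\ldots,m-1\}$ have $k$ elements, which split the remaining lags into consecutive runs of lengths $d_0,\ldots,d_k\ge0$. Let $\mathcal U_J$ be the event that no generation in $J$ is marked. Then*

$$\mathbb P(\tau>m,\ \mathcal U_J)\le\theta_1^k\prod_{i=0}^k\min\Big\{1,\frac{C}{d_i+1}\Big\}, \tag{3.6}$$

$$\mathbb P(\tau=m+1,\ \mathcal U_J)\le\theta_1^k\prod_{i=0}^k\frac{C}{(d_i+1)^2}, \tag{3.7}$$

*where $C$ depends only on $F$ and on a positive lower bound for $1-\theta$.*

**Proof.** As in equation 3.1,

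$$H(s):=\mathbb E[s^{Z_m};\ \mathcal U_J]=F^{[d_0]}\circ\tilde F\circ F^{[d_1]}\circ\cdots\circ\tilde F\circ F^{[d_k]}(s).$$

The two probabilities are $H(1)-H(0)$ and $H(q_1)-H(0)$. The map $\tilde F$ sends $[0,1]$ into $[0,\theta]$ with slope at most $\theta_1$. Therefore

$$H(s)-H(0)\le\big(F^{[d_k]}(s)-F^{[d_k]}(0)\big)\prod_{i<k}\theta_1\,(F^{[d_i]})'(\theta).$$

Equations 3.4 and 3.5 finish the proof. ∎

## 4 The Function Space of a Recursive Kernel

**4.1 Away from the Edge.** We begin with the simpler case, in which the stable and unstable regimes behave alike.

**Theorem 1.** *Let $\kappa$ be nondegenerate with $\chi\ne1$. There are constants $C$ and $\gamma<1$ such that for every $m\ge1$:*

*(a) Every $m$-window function with $|f|\le1$ has $\|f\|^2\le C^m$.*

*(b) Every $f$ is uniformly within $\gamma^{m/2}\|f\|$ of an $m$-window function.*

**Proof.** A single line of $m$ marked individuals shows that $\pi_m\ge(p_1\eta_1)^{m-1}p_0\eta_0$. Part a follows from equation 3.3, as there are $|A|^m$ words of length $m$.

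Let $q$ be the extinction probability, which is the smallest fixed point of $F$ in $[0,1]$. Since $\chi\neq1$, strict convexity gives $\gamma=F'(q)<1$, and so $q-q_m\le\gamma^m$. Split equation 3.2 according to whether $\tau\le m$ or $m<\tau<\infty$, and split $f=f'+f''$ correspondingly. Then $f'$ is an $m$-window function. The second kernel has diagonal $q-q_m$, so $|f''|\le\gamma^{m/2}\|f\|$. ∎

**4.2 At the Edge.** When $\chi=1$, a large depth has only a polynomial cost. Two things must be shown. The kernel has to resolve every symbol of a long context, however weakly a single symbol drives the network. It must also be unable to represent much more than small trees.

**Theorem 2.** *Let $\kappa$ be nondegenerate with $\chi=1$.*

*(a) We have $\|f\|\le C\|f\|_{\rm tree}$. In particular, a tree function with $\ell$ leaves and $|f|\le1$ has $\|f\|^2\le C\ell^3$.*

*(b) For $0<\varepsilon<1$, every $f$ with $\|f\|\le1$ is uniformly within $\varepsilon$ of a tree function with at most $C\varepsilon^{-C}$ leaves.*

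*(c) There is an $\varepsilon_0>0$, depending only on $F$ and $|A|$, with the following property. If $|M_r(u,v)|\le\varepsilon_0p_r$ for all $r$ and all $u\ne v$, then the norms $\|\cdot\|$ and $\|\cdot\|_{\rm tree}$ are equivalent.*

The condition in part c means that the input is strong. For the gaussian kernel, it holds whenever $\sigma_i$ is small enough. Part b will use the usual perceptron argument, in the following form.

**Lemma 2.** *For every $f$ of finite norm and every $\varepsilon>0$, there is a sum $\varepsilon\sum_i\pm\kappa(\cdot,y_i)$ with at most $\|f\|^2/\varepsilon^2$ terms that is uniformly within $\varepsilon$ of $f$.*

**Proof.** Start with the residual $f$. If its absolute value exceeds $\varepsilon$ at some $y$, subtract $\pm\varepsilon\kappa(\cdot,y)$ with the matching sign. Since $\kappa(y,y)\le1$, this lowers the squared norm by at least $\varepsilon^2$. ∎

**Proof of Theorem 2a.** By equation 3.3, it suffices to prove that $\pi_{m+1}\ge c/(m+1)^2$ for all $m\ge0$. For $j<m$, equation 3.7 gives

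$$\mathbb P(\tau=m+1,\ \text{generation }j\text{ unmarked})\le\frac{C\theta_1}{(j+1)^2(m-j)^2}. \tag{4.1}$$

The sum of these bounds over all $j<m$ is at most $C\theta_1/(m+1)^2$. Their sum over $j_0\le j\le m-j_0$ is at most $C/(j_0(m+1)^2)$.

Apply the second estimate to the marks of section 3.1. Apply the first to the auxiliary rule that marks an individual exactly when it has at most $R$ children. For this rule, $\theta\le1-p_0$, and $\theta_1=\sum_{r>R}rp_r$ tends to 0 as $R\to\infty$. By equation 3.4, we can thus fix $j_0$ and $R$, independent of $m$, such that the following hold together with probability at least $\frac12\mathbb P(\tau=m+1)$:

- The extinction time is $\tau=m+1$.
- Each of the generations $0,\ldots,m$ contains an individual with at most $R$ children. (For generation $m$, this is automatic.)
- Every generation $j$ with $j_0\le j\le m-j_0$ is marked.

Condition on the tree and on the marks in these middle generations. At most $2j_0$ generations remain, and they are all marked with probability at least $(\min_{r\le R}\eta_r)^{2j_0}$. This proves the bound on $\pi_{m+1}$. For a tree function, expanding over the leaves gives $\|f\|_{\rm tree}^2\le\ell^3$. ∎

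**Proof of Theorem 2b.** We first approximate $\kappa(\cdot,y)$ for a fixed $y$. For a word $w$, let $J(w)$ be the set of lags at which it differs from $y$, and put

$$\omega(w)=\mathbb P(\tau>|w|,\ \mathcal U_{J(w)}).$$

Suppose that $x$ begins with $w$. In equation 3.2, the contribution of trees with $\tau\le|w|$ depends on $x$ only through $w$. The other trees contribute at most $\omega(w)$ in absolute value. So $\kappa(\cdot,y)$ is within $\omega(w)$ of a constant on these histories.

For the marks of section 3.1, $\theta_1<1$. Hence there is a $\beta>0$ such that

$$\theta_1\min\{1,C/(d+1)\}\le(d+2)^{-\beta}\qquad\text{for all }d\ge0.$$

Equation 3.6 then gives $\theta_1\omega(w)\le\prod_{i=0}^k(d_i+2)^{-\beta}$. A word is determined by its run lengths $d_0,\ldots,d_k$ and its $k$ mismatching symbols. For a sufficiently large exponent $a$, it follows that

$$\sum_w\big(\theta_1\omega(w)\big)^a\le\sum_{k\ge0}|A|^k\Big(\sum_{d\ge0}(d+2)^{-a\beta}\Big)^{k+1}<\infty, \tag{4.2}$$

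and this bound does not depend on $y$.

Thus at most $C\varepsilon^{-2a}$ words have $\omega(w)>\varepsilon^2$. They include the empty word and form a prefix-closed set, because $\omega$ cannot increase when a word is extended. With these words as internal nodes, we obtain a tree function within $\varepsilon^2$ of $\kappa(\cdot,y)$.

Now apply lemma 2 and replace each of its at most $\varepsilon^{-2}$ terms in this way. The total error is at most $2\varepsilon$. The result is a tree function on the union of the trees, which has at most $C\varepsilon^{-2-2a}$ leaves. Replacing $\varepsilon$ by $\varepsilon/2$ gives the claim. ∎

**Proof of Theorem 2c.** We use the original factors of equation 3.1. The product of the factors in generation $j$ is a positive semidefinite matrix in $(x_j,y_j)$, with unit diagonal and off-diagonal entries of size at most $\varepsilon_0^{Z_j}$. If $\varepsilon_0\le1/2$ and $Z_j\ge1$, its largest eigenvalue is at most $1+2|A|\varepsilon_02^{-Z_j}$. Taking tensor products, and bounding the eigenvalue for the last generation by $|A|$, we get

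$$\kappa\preceq|A|\sum_{m\ge0}\mathbb E\Big[\prod_{j<m}\big(1+2|A|\varepsilon_02^{-Z_j}\big);\ \tau=m+1\Big]\Delta_{m+1}. \tag{4.3}$$

Expand the product over subsets $J$. The quantity $\mathbb E[\prod_{j\in J}2^{-Z_j};\tau=m+1]$ is the probability in equation 3.7 for the rule $\eta_r=1/2$. If $|J|=k$, the numbers $d_i+1$ sum to $m+1$, so one of them is at least $(m+1)/(k+1)$. The sum over all such $J$ is therefore at most $(k+1)^3C^{k+1}/(m+1)^2$, where $C$ depends only on $F$.

When $2|A|\varepsilon_0C<1$, the resulting series in $k$ converges. This gives $\kappa\preceq C'\sum_mm^{-2}\Delta_m$, the converse of part a. ∎

## 5 The Limits of Time Windows

**5.1 A Latch with Bursty Input.** Let $A=\{0,1\}$, and consider the two-state system

$$y(t)=x(t)\,x(t-1)+\big(1-x(t)\big)\,y(t-1). \tag{5.1}$$

Whenever the input is 1, it stores the preceding symbol, and it holds that value until the next 1 arrives. As a function of the history, its output is

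$$f_\star=\sum_{j\ge0}1_{0^j11}. \tag{5.2}$$

To define the input, we divide time into epochs by a stationary renewal process in which an epoch has length $d\ge1$ with probability proportional to $d^{-3}$. Each epoch draws an independent rate uniformly from $[0,1]$, and its symbols are independent Bernoulli variables with that rate. Write $X$ for the resulting history and $\mathcal E(G)=\mathbb E\,(G(X)-f_\star(X))^2$.

Within an epoch, a word of length $d$ with $k$ ones has probability

$$\frac1{(d+1)\binom dk}\ \ge\ \frac{p^k(1-p)^{d-k}}{d+1}\qquad\text{for every }p\in[0,1]. \tag{5.3}$$

This has two consequences. First, if the epochs cut the last $m$ symbols into pieces of lengths $d_i$, these symbols are all zero with probability $\prod_i(d_i+1)^{-1}$. Therefore

$$\mathbb P(X\text{ begins with }0^m)\le1/(m+1). \tag{5.4}$$

Second, take consecutive intervals of lags, starting at lag 0, with lengths $d_i$. They are all epochs with probability at least $\prod_icd_i^{-3}$. Assign any rate to each interval, and define the *test law* as follows. The symbols in the intervals are independent with the assigned rates. The older symbols are independent of them and have their conditional law given these epochs, which does not depend on the rates. Equation 5.3 gives

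$$\text{law of }X\ \ge\ \Big(\prod_icd_i^{-4}\Big)\times\text{test law}. \tag{5.5}$$

**5.2 Window Machines.** Let $y_1,\ldots,y_n$ be arbitrary binary histories. A *radial machine* has the form

$$G(x)=\sum_{i=1}^nh_i\Big(\sum_{j<D}|x_j-y_{ij}|\Big), \tag{5.6}$$

with any window length $D$ and any real functions $h_i$. This covers every kernel that depends on the distance between windows. With $\pm1$ or one-hot coding, it also covers all dot product kernels, including those of infinite, fully connected feedforward networks of any depth. A *fading gaussian machine* has the form

$$G(x)=\alpha_0+\sum_{i=1}^n\alpha_i\exp\Big(-\sum_{j\ge0}\zeta_j(x_j-y_{ij})^2\Big), \tag{5.7}$$

with any profile $\zeta_j\ge0$. In both cases, all parameters may depend on $n$ and on the task, and the coefficients may be arbitrarily large.

**Theorem 3.** *There is an absolute constant $c>0$ such that, on the task of section 5.1, every radial machine and every fading gaussian machine with $n\ge2$ binary support vectors satisfies*

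$$\mathcal E(G)\ge c\,(\log n)^{-88}.$$

We have not optimized the exponent. The idea is that a machine with $n$ support vectors, averaged over the lags outside a suitable block, acts on that block like a polynomial of degree $O(\log n)$. Such a polynomial cannot detect that a long block is silent, by the symmetrization argument of Nisan and Szegedy (1994).

**5.3 Sparse Sums of Characters.** For a finite set $S$ of lags, let $e_S(x)=(-1)^{\sum_{j\in S}x_j}$. If $g$ is a linear combination of at most $n$ characters of a Boolean cube, the Cauchy-Schwarz inequality and Parseval's identity give

$$g(0)^2\le n\cdot\operatorname{mean}(g^2). \tag{5.8}$$

This is a discrete uncertainty principle (cf. Donoho & Stark, 1989). We need the following amplified version.

**Lemma 3.** *Let $\mu(S)=\sum_{i=1}^nc_ie_S(y_i)$, and fix a set $S$ of $k$ lags.*

*(a) There is an $S'\subset S$ with $|S'|\le3\log n$ and $\mu(S)^2\le3^k\mu(S')^2$.*

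*(b) Let $U$ be a finite set of at least $k$ lags, disjoint from $S$. There is an $S'\subset S$ with $|S'|\le3\log n$ and $\mu(S)^2\le3^k\,\mathbb E\,\mu(S'\cup V)^2$, where $V$ is a uniformly random subset of $U$ of size $k-|S'|$.*

**Proof.** For $R\subset S$, put $a(R)=\mu(R)^2$ in part a. In part b, put $a(R)=\mathbb E\,\mu(R\cup V)^2$, with $V\subset U$ uniform of size $k-|R|$. We claim that

$$a(R)\le n\,2^{-|R|}\sum_{R'\subset R}a(R'). \tag{5.9}$$

In part a, this is equation 5.8 for the function $T\mapsto\mu(R\setminus T)$ on the subsets $T$ of $R$. In part b, draw $V$ and then a uniformly random injection $\iota:R\to U\setminus V$. The function

$$T\mapsto\mu\big((R\setminus T)\cup V\cup\iota(T)\big)=\sum_ic_ie_{R\cup V}(y_i)\prod_{j\in T}(-1)^{y_{ij}+y_{i,\iota(j)}}$$

is again a combination of $n$ characters. For each $T$, the set $V\cup\iota(T)$ is uniform among the subsets of $U$ of its size. Applying equation 5.8 and averaging proves the claim.

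Let $S'$ maximize $3^{-|R|}a(R)$. If the maximum is zero, then $\mu(S)=0$ and the empty set will do. Otherwise, substituting $a(R')\le3^{|R'|-|S'|}a(S')$ into equation 5.9 with $R=S'$ gives $1\le n(2/3)^{|S'|}$. Hence $|S'|\le3\log n$. Maximality also gives $\mu(S)^2=a(S)\le3^ka(S')$. ∎

**5.4 Proof of the Lower Bound.** Set

$$k_0=\lceil12\log n\rceil+4,\qquad b=20k_0^2.$$

For a radial machine, put $t_j=1$ if $j<D$ and $t_j=0$ otherwise. For a fading gaussian machine, put $t_j=\tanh(\zeta_j/2)$. Write $t^S=\prod_{j\in S}t_j$.

*5.4.1 Choice of a Block.* Divide the $b^{10}$ lags starting at $b+2$ into $b^9$ runs of length $b$. There are two cases:

1. Every run contains a lag with $t_j\ge b^{-2}$. Let $U$ contain one such lag from each run, and let $B=\{0,\ldots,b-1\}$. We use the test law with rate $p$ on $B$, rate 1 on the next two lags, and rate $1/2$ on the next $b^{10}$ lags.
2. Some run has $t_j<b^{-2}$ throughout. Let $B$ be that run, and let $U$ be empty. We use the test law with rate 0 on the lags before $B$, rate $p$ on $B$, and rate 1 on the next two lags.

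Under either test law, $f_\star$ depends only on the symbols in $B$. Let $\bar G$ be the average of $G$ over all symbols outside $B\cup U$, which does not depend on $p$. Write $\mathbb E_p$ for expectation under the test law. Equation 5.5 and Jensen's inequality give

$$\mathbb E_p(\bar G-f_\star)^2\le Cb^{44}\,\mathcal E(G)\qquad\text{for all }p\in[0,1]. \tag{5.10}$$

Since $b\le C(\log n)^2$, it suffices to show that the right side exceeds $1/100$. Suppose that it does not.

*5.4.2 High-Order Coefficients.* Expand $\bar G=\sum_{S\subset B\cup U}\hat G(S)e_S$. Taking $p=1/2$ in equation 5.10 shows that $\sum_S\hat G(S)^2\le4$. For nonempty $S$, we have

$$\hat G(S)=t^S\mu_{|S|}(S),\qquad\mu_k(S)=\sum_{i=1}^nc_{ik}e_S(y_i). \tag{5.11}$$

For a radial machine, this holds because each averaged term is a symmetric function of its mismatches at the lags of $B\cup U$ inside the window. For a fading gaussian machine, the factor at lag $j$ is proportional to $1+t_j(-1)^{x_j+y_{ij}}$, and the coefficients $c_{ik}$ do not depend on $k$.

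We claim that for $S\subset B$ with $k=|S|\ge k_0$,

$$\hat G(S)^2\le4\cdot3^kb^{-3k}. \tag{5.12}$$

Note that $3\log n+1\le k/4$. In case 1, apply lemma 3b to $\mu_k$, and let $v=k-|S'|$, so that $3k/4\le v\le b$. Using $t^S\le t^{S'}$, $t^V\ge b^{-2v}$, and $\binom{b^9}{v}\ge b^{8v}$, we find

$$\hat G(S)^2\le3^kb^{4v}\,\mathbb E\,\hat G(S'\cup V)^2\le4\cdot3^kb^{4v}\binom{b^9}{v}^{-1}\le4\cdot3^kb^{-3k}.$$

In case 2, a radial machine has $t^S=0$. For a fading gaussian machine, fix $j\in S$ and apply lemma 3a to $R\mapsto\mu(R\cup\{j\})$ on $S\setminus\{j\}$. This gives a nonempty $S'\subset S$ with $|S'|\le k/4$ and $\mu(S)^2\le3^k\mu(S')^2$. Then

$$\hat G(S)^2\le3^k\,(t^{S\setminus S'})^2\,\hat G(S')^2\le4\cdot3^kb^{-3k},$$

which proves the claim.

*5.4.3 Reduction to One Variable.* There are at most $b^k$ subsets of $B$ of size $k$. The coefficients in equation 5.12 therefore have total absolute value at most $2\sum_{k\ge k_0}(3/b)^{k/2}<1/100$. Characters that meet $U$ have mean zero. Together with equation 5.10, this shows that the polynomial

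$$\Pi(p)=\sum_{S\subset B,\ |S|<k_0}\hat G(S)(1-2p)^{|S|}$$

is within $0.11$ of $\mathbb E_pf_\star$ on all of $[0,1]$.

We have $\mathbb E_0f_\star=1$. On the other hand, $f_\star=1$ requires either that the first $b-1$ symbols of $B$ are zero or that the first 1 among them has another 1 at the next lag. Hence $\mathbb E_pf_\star\le(1-p)^{b-1}+p$, which is below $1/4$ at $p=2/b$. It follows that

$$\Pi(0)-\Pi(2/b)>1/2.$$

Markov's inequality states that a polynomial of degree $k$ satisfies $\max|\Pi'|\le2k^2\max|\Pi|$ on $[0,1]$. Since $|\Pi|\le2$, it gives $\Pi(0)-\Pi(2/b)\le8k_0^2/b=2/5$. This contradiction proves theorem 3. ∎

## 6 Recurrent Kernel Machines

**6.1 Learning Curves.** Let $(X,Y)$ be a random history and a label with $|Y|\le1$, with any joint law. Put $f=\mathbb E[Y\mid X]$, $\nu=\mathbb E(Y-f(X))^2$, and $\mathcal E(g)=\mathbb E(g(X)-f(X))^2$. Given $n$ independent examples, the least squares support vector machine (LS-SVM) without bias returns the minimizer $\hat f_n$ of

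$$\sum_{i=1}^n(Y_i-g(X_i))^2+\lambda\|g\|^2.$$

We use a leave-one-out bound (cf. Zhang, 2003). Fit $n+1$ examples with Gram matrix $\mathbf K$. The $i$th leave-one-out residual is the fitted residual divided by $\lambda[(\mathbf K+\lambda I)^{-1}]_{ii}$, and this divisor is at least $\lambda/(1+\lambda)$ because $\mathbf K_{ii}\le1$. The sum of squared fitted residuals is at most the objective at any $g$. Taking expectations gives

$$\nu+\mathbb E\,\mathcal E(\hat f_n)\le(1+1/\lambda)^2\big(\nu+\mathcal E(g)+\lambda\|g\|^2/(n+1)\big).$$

For $\lambda\ge1$, we conclude that

$$\mathbb E\,\mathcal E(\hat f_n)\le4\,\mathcal E(g)+\frac{4\lambda\|g\|^2}{n}+\frac{3\nu}{\lambda}. \tag{6.1}$$

Let $\mathcal E_{\rm tree}(\ell)$ be the least error of a tree function with at most $\ell$ leaves, and let $\mathcal E_{\rm win}(m)$ be the least error of an $m$-window function. We call a learning curve *polynomial* if the expected error is $O(n^{-a})$ for some $a>0$.

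**Theorem 4.** *Fix a nondegenerate recursive kernel, and let $\lambda=\sqrt n$. The LS-SVM has a polynomial learning curve if and only if, for some $\beta>0$,*

$$\mathcal E_{\rm tree}(\ell)=O(\ell^{-\beta})\quad\text{when }\chi=1,\qquad\mathcal E_{\rm win}(m)=O(e^{-\beta m})\quad\text{when }\chi\ne1. \tag{6.2}$$

*The condition is also necessary for every other training rule whose output has norm bounded by a polynomial in $n$.*

**Proof.** Optimal tree and window functions are conditional means, so they can be taken bounded by 1. For sufficiency, insert them in equation 6.1. At the edge, use theorem 2a with $\ell$ of order $n^{1/12}$. Away from it, use theorem 1a with $m=\lceil c\log n\rceil$ and $c$ small.

For necessity, a polynomial learning curve provides functions $g_n$ with $\|g_n\|\le n^C$ and $\mathcal E(g_n)=O(n^{-a})$. This includes the LS-SVM, since $\lambda\|\hat f_n\|^2\le n$. Approximate $g_n$ uniformly within $1/n$. Theorem 2b does so with polynomially many leaves, and theorem 1b with a window of length $O(\log n)$. As both approximation errors are monotone, equation 6.2 follows. ∎

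This also tells us when windows suffice. A gaussian kernel of fixed width on $m$ lags dominates $c^m\Delta_m$. By the same proof, a windowed LS-SVM with $m$ a small multiple of $\log n$ has a polynomial learning curve whenever the second condition in equation 6.2 holds.

Suppose, moreover, that every word $w$ has probability at most $Ce^{-c|w|}$, as for nonconstant i.i.d. input. Cutting a tree with $\ell\le e^{cm/2}$ leaves at depth $m$ then changes it with probability at most $Ce^{-cm/2}$, so the first condition implies the second. A task that has a polynomial learning curve for the recursive LS-SVM, but for no windowed one, therefore requires both $\chi=1$ and long input patterns that are not exponentially rare.

**6.2 The Latch.** The task of section 5.1 has such patterns, and we can now state the separation.

**Theorem 5.** *Consider the task of section 5.1, with $Y=f_\star(X)$.*

*(a) For every nondegenerate recursive kernel with $\chi=1$, the LS-SVM with $\lambda=1$ and $n$ independent examples has expected error at most $Cn^{-1/4}$.*

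*(b) For every nondegenerate recursive kernel with $\chi\ne1$ and every $\Lambda\ge2$, each $g$ with $\|g\|\le\Lambda$ has $\mathcal E(g)\ge c(\log\Lambda)^{-4}$.*

**Proof.** Let $g=\sum_{j<m}1_{0^j11}$. Theorem 2a gives $\|g\|^2\le Cm^3$, and equation 5.4 gives $\mathcal E(g)\le1/m$. Part a is equation 6.1 with $\nu=0$ and $m=\lceil n^{1/4}\rceil$.

By equations 5.3 and 5.5, the words $0^m11$ and $0^m10$ each have probability at least $cm^{-4}$. They have different labels, so $\mathcal E_{\rm win}(m)\ge cm^{-4}$. Take $m=\lceil C\log\Lambda\rceil$, with $C$ so large that $\Lambda\gamma^{m/2}\le\frac12\mathcal E_{\rm win}(m)^{1/2}$. Part b follows from theorem 1b and the triangle inequality. ∎

To reach a small error $\varepsilon$, a kernel at the edge thus needs $O(\varepsilon^{-4})$ examples. The machines of section 5.2 need a number of support vectors that is exponential in a power of $1/\varepsilon$, and a recursive kernel away from the edge needs a readout norm that is exponential in a power of $1/\varepsilon$.

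Part a uses only trees with $\tau\le m+2$ in equation 3.3. It therefore remains true when the recursion is cut off at depth $\lceil n^{1/4}\rceil+2$. The advantage does not come from seeing more of the past than a window can.

**6.3 Finite Networks.** Finally, we show that polynomially many neurons suffice to represent context trees. Take the network of section 2.2 with $\phi=\operatorname{erf}$, $\chi=1$, and $N$ neurons:

$$\mathbf a(t+1)=\phi\big(\mathbf W\mathbf a(t)+\mathbf v_{x(t+1)}\big). \tag{6.3}$$

The entries of $\mathbf W$ are independent $\mathcal N(0,\sigma^2/N)$ variables. Independently, the input terms $(v_{u,i})_{u\in A}$ of each neuron $i$ are drawn from $\mathcal N(0,\Gamma)$. The same weights are used at every step. We start every neuron at $\sqrt P$, run the network through the last $m=\lceil N^{1/5}\rceil$ symbols of $x$, and call the final state $\mathbf a_x$.

**Theorem 6.** *With probability tending to 1 as $N\to\infty$, every tree function with $\ell$ leaves and $|f|\le1$ is uniformly within $C\ell^{3/2}N^{-1/12}$ of a linear readout of $\mathbf a_x$.*

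**Proof.** It suffices to show that

$$\sup_{x,y}\Big|\frac{\mathbf a_x\cdot\mathbf a_y}{NP}-\kappa(x,y)\Big|\le CN^{-1/6}. \tag{6.4}$$

Indeed, replacing each kernel in lemma 2 by this dot product gives a linear readout with error at most $\varepsilon+C\|f\|^2N^{-1/6}/\varepsilon$. We then take $\varepsilon=\|f\|N^{-1/12}$ and use theorem 2a.

Equation 6.4 follows by gaussian conditioning (Bolthausen, 2014; Yang, 2019). Fix two input words. Apply the Gram-Schmidt procedure, in temporal order, to the $2m$ states on which $\mathbf W$ acts, adding an arbitrary orthogonal direction whenever a state is linearly dependent on earlier ones. Each direction is determined by the input terms and by the images of the earlier directions under $\mathbf W$. These images, multiplied by $\sqrt N/\sigma$, therefore form an $N\times2m$ standard gaussian matrix $\mathbf G$ that is independent of the input terms. Each $\mathbf W\mathbf a$ equals $\mathbf Gz$ for some $|z|\le\sigma$, and for two states we have $z\cdot z'=\sigma^2\,\mathbf a\cdot\mathbf a'/N$.

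Uniformly over $|z|,|z'|\le\sigma$ and $u,u'\in A$, the average

$$N^{-1}\phi(\mathbf Gz+\mathbf v_u)\cdot\phi(\mathbf Gz'+\mathbf v_{u'})$$

is within $\delta=C\sqrt{m\log N/N}$ of its expectation, except with probability $N^{-m}+e^{-N/2}$. To see this, apply Hoeffding's inequality on a net of mesh $1/N$ with $(CN)^{4m}$ points, and note that the average is $C$-Lipschitz when the operator norm of $\mathbf G$ is at most $3\sqrt N$. A union bound covers all $|A|^{2m}$ pairs of words.

The normalized dot products thus follow the arcsine recursion with an error $\delta$ per step. Its variance map is increasing, concave, and positive at zero, so it has slope less than 1 at its fixed point $P$. Both variances therefore stay within $O(\delta)$ of $P$. The arcsine formula is smooth, so the cross term, divided by $P$ and clipped to $[-1,1]$, obeys $s_{t+1}=F_{uu'}(s_t)+O(\delta)$. Because $\chi=1$, each $F_{uu'}$ is 1-Lipschitz on $[-1,1]$, and the accumulated error is $O(m\delta)$. By equations 3.1 and 3.4, the finite depth adds $O(1/m)$. Both terms are $O(N^{-1/6})$. ∎

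## 7 Conclusion

We have determined, up to polynomial changes in norm and accuracy, which functions of a symbol stream a fixed nondegenerate recursive kernel can represent and learn. At this resolution, the activation function, the input scaling, and the spectral radius matter only through whether the gain equals 1. Away from the edge of stability, the kernel acts as a short window. At the edge, it acts as a context tree, and for strong input its norm is equivalent to the tree norm of equation 2.7.

This identifies a mechanism by which recursion beats time windows. A kernel at the edge can follow one history far into the past while treating another as settled after a few symbols. On the latch task, neither a radial kernel nor a gaussian kernel with a fading profile can imitate this without exponentially many support vectors.

Several questions remain. Our classification does not cover continuous inputs, such as those in the benchmarks of Hermans and Schrauwen (2012). It also does not cover networks whose symbols have unequal norms, for which the offspring law would depend on the input. The exponent in theorem 2b depends on the kernel, so an input scaling that is tuned with the sample size may give a larger class of tasks. Finally, it would be useful to know the optimal exponents in theorems 3 and 5, since they determine the sample sizes at which the separation becomes visible.
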